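\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A Short Proof of Asymptotic Normality\\ in Universal Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Chen and Feng (2026): their inverse density weighted estimator recovers the factors and loadings at the $\sqrt N$- and $\sqrt T$-rates and is asymptotically normal. The first order conditions of the estimator are exactly the principal component equations of a pseudo-data matrix. An operator norm bound turns these equations into an expansion in Frobenius norm. Deleting one unit or one period from the leading term then gives the expansion row by row. The only probabilistic tools are Hoeffding's inequality, second moments and Lindeberg's theorem. All preliminary rates are proved along the way.
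\end{abstract}

\section{Introduction}

Large panels in macroeconomics and finance are often summarized by a few latent factors. A factor that barely moves the mean of the outcome, or the quantile under study, is hard to recover by principal components (Bai, 2003) or by quantile factor analysis (Chen, Dolado and Gonzalo, 2021). Chen and Feng (2026), henceforth CF, overcome this by pooling quantile levels. Their main result, Theorem 4.2, gives rates and normal limits for an inverse density weighted estimator when the factors are strong only on average across quantile levels.

Their proof, the only one we know of, passes through two preliminary theorems and nine lemmas. It establishes consistency, an average rate by chaining and peeling, uniform consistency, and then a uniform rate. It next expands both sets of sample first order conditions to second order and substitutes one into the other. This leaves six cross terms to be bounded in turn.

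This paper proves the same theorem, for the same estimator and bandwidths, from three small lemmas. Three observations account for the saving.

First, let $\tilde L=\tilde\Lambda\tilde F'$ be the estimate of the matrix $L_0$ of quantiles, and let $G$ be the gradient of the objective at $\tilde L$. Define $Z$ by $L_0+Z=\tilde L-G$. The first order conditions $G\tilde F=0$ and $G'\tilde\Lambda=0$ say that $(\tilde\Lambda,\tilde F)$ solves the principal component equations of $L_0+Z$. With inverse density weights, $Z$ is close in operator norm to an explicit noise matrix. Linear algebra then gives an expansion in Frobenius norm. The sample score is never differentiated.

Second, this expansion implies its own row-wise version. Its leading term is linear in the noise, so we can simply delete the summands of unit $i$. The result is an accurate substitute for the estimated factors that is independent of unit $i$. The loadings of that unit are then analyzed as in a regression with fixed regressors, and no cross terms arise.

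Third, the preliminary rates need no separate consistency proofs. The average rate follows from the same operator norm bounds. For the uniform rate, we reset every inaccurate row of the estimator to its true value and observe that the objective would fall.

The argument draws on several strands of the literature. The estimator, the sample splitting and the blockwise conditioning are due to CF, whose Remark 4.7 notes that the limit agrees with that of infeasible principal components. We make this agreement the method of proof. We also follow CF in the use of the Davis--Kahan theorem, in the Lipschitz bound behind the uniform rate (see also Chen, Dolado and Gonzalo, 2021), and in the treatment of the first stage. Linearizing only the expected score goes back to Huber (1967), and bounding a low-rank error by the operator norm of the score is standard (Negahban and Wainwright, 2011). Our uniform operator norm bound is an elementary, cruder form of that in Franguridi and Moon (2022). The rotation we use appears in Bai and Ng (2023) and is classical in perturbation theory (Stewart and Sun, 1990). Chen and Li (2024) pass from average to entrywise rates by row regressions. For smooth likelihood models, Wang (2022) obtains limit distributions by analyzing the full Hessian. Leave-one-out arguments are applied to eigenvectors by Abbe et al.\ (2020), and to the iterates of algorithms by Cui and Xu (2026) and Huang and Gu (2026). We leave observations out of a linear term only, so there is no auxiliary estimator to analyze.

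Section 2 describes the model. Sections 3 and 4 define the estimators and state the theorems, numbered as in CF. Section 5 concludes, and the Appendix contains the proofs.

\section{The Model}

We observe $Y_{it}$ for $i\le N$ and $t\le T$. The factors $f_t^*\in\mathbb R^r$ and the loadings $\lambda_i^*(\tau)\in\mathbb R^r$ are conditioned on, and $r$ is fixed and known. They form the rows of $F^*$ and $\Lambda^*(\tau)$. Let $\mathcal U\subset(0,1)$ be a compact interval.

\begin{assum}\label{as:model}
$Y_{it}=q_{it}(U_{it})$, where $q_{it}(\tau)=\lambda_i^*(\tau)'f_t^*$ is strictly increasing on $(0,1)$ and the $U_{it}$ are independent and uniform on $[0,1]$.
\end{assum}

\begin{assum}\label{as:strength}
The $f_t^*$ are uniformly bounded. The $\lambda_i^*(\cdot)$ are uniformly bounded and uniformly Lipschitz on $\mathcal U$. The eigenvalues of $F^{*\prime}F^*/T$ and of $\Psi=\int_{\mathcal U}\Lambda^*(\tau)'\Lambda^*(\tau)\,d\tau/N$ are bounded away from zero, and the $r$ nonzero eigenvalues of $F^*\Psi F^{*\prime}/T$ are distinct.
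\end{assum}

We write $P_{it}$ and $p_{it}$ for the distribution function and density of $Y_{it}$. The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the operator norm, the Frobenius norm and the largest absolute entry. Positive constants $c,C$ may change from line to line. Both $x\lesssim y$ and $x=O(y)$ mean $|x|\le Cy$, simultaneously for all indices in question and, if $x$ is random, with probability approaching one (w.p.a.1). A matrix is \emph{bounded} if its entries are at most a fixed constant in absolute value.

\section{The Baseline Estimator}

\subsection{Stacking the Quantile Levels}

Let $\tau_1,\dots,\tau_M$ be equally spaced on $\mathcal U$, with $M$ fixed and large. Put $n=MN$. Index the pairs $(m,i)$ by $j$, and write $\tau_j,Y_{jt},P_{jt}$ for $\tau_m,Y_{it},P_{it}$. Let $L_0$ be the $n\times T$ matrix with entries $L_{0,jt}=q_{it}(\tau_m)$.

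A pair $(\Lambda,F)\in\mathbb R^{n\times r}\times\mathbb R^{T\times r}$, with rows $\lambda_j'$ and $f_t'$, is \emph{normalized} if $F'F/T=I_r$ and $\Lambda'\Lambda/n$ is diagonal with nonincreasing diagonal. By the singular value decomposition, every matrix of rank at most $r$ has a normalized factorization. Fix one for $L_0$:
\[
L_0=\Lambda_0F_0',\qquad \Phi=\Lambda_0'\Lambda_0/n .
\]
By Riemann approximation, $L_0'L_0/(nT)$ is within $C/M$ of $F^*\Psi F^{*\prime}/(T|\mathcal U|)$ in operator norm. So by Weyl's inequality, for large $M$ the diagonal entries of $\Phi$ are distinct and bounded away from zero. Since $F_0=F^*J$ with $J$ and $J^{-1}$ bounded, $\Lambda_0$ and $F_0$ are bounded. With $\lambda_{0,i}(\tau)=J^{-1}\lambda_i^*(\tau)$ we have $q_{it}(\tau)=\lambda_{0,i}(\tau)'f_{0,t}$ and $\lambda_{0,j}=\lambda_{0,i}(\tau_m)$.

\subsection{The Smoothed Objective}

Let $\rho_\tau(s)=s(\tau-1\{s<0\})$. For a kernel $k$ and a bandwidth $h$, the smoothed loss of Fernandes, Guerre and Horta (2021) and the objective with weights $w_{jt}$ are
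\[
\ell_\tau(u;y)=\int\rho_\tau(y-u+hz)k(z)\,dz,\qquad
Q(L)=\sum_{j,t}w_{jt}\,\ell_{\tau_j}(L_{jt};Y_{jt}).
\]
For a compact set $\mathcal B\subset\mathbb R$, consider the problem
\begin{equation}\label{eq:problem}
\text{minimize } Q(\Lambda F')\text{ over normalized pairs with all entries in }\mathcal B .
\end{equation}
The baseline estimator of CF is the case $w_{jt}=1$.

To treat both of their estimators at once, split the units into halves $\mathcal N_1,\mathcal N_2$ and the periods into halves $\mathcal T_1,\mathcal T_2$. Call the weights \emph{admissible} if $c\le w_{jt}\le C$ and, on each block $\mathcal N_a\times\mathcal T_b$, they are functions of the observations outside that block.

\subsection{Rate of Convergence}

\begin{assum}\label{as:interior}
The entries of $\Lambda_0$ and $F_0$ are interior points of $\mathcal B$.
\end{assum}

\begin{assum}\label{as:density}
On each compact set, the $p_{it}$ are uniformly bounded away from zero. For some integer $\gamma\ge14$, their derivatives of orders $0,\dots,\gamma+2$ are continuous and uniformly bounded.
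\end{assum}

\begin{assum}\label{as:kernel}
The kernel is symmetric and twice continuously differentiable, with an integrable derivative. It integrates to one, its moments of orders $1,\dots,\gamma-1$ vanish, and its moment of order $\gamma$ exists and is nonzero. Moreover, $N\asymp T$ and $h\propto T^{-\beta}$ with $1/\gamma<\beta<1/12$.
\end{assum}

Assumptions \ref{as:model}--\ref{as:kernel} restate Assumptions 1--7 of CF. The words ``distinct'' and ``interior'' are meant uniformly in $N$ and $T$: the gaps, and the distances to the boundary, are bounded below. CF use them in this sense, in the constant of their Lemma B.3 and in their first order conditions. Liu (2026) makes the same reading of ``interior'' explicit for quantile factor models.

Let $\zeta=N^{-1/2}+T^{-1/2}$. Let $S(F)$ be the diagonal matrix of the signs of the diagonal entries of $F_0'F$, with $\operatorname{sgn}(0)=1$.

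\begin{thm}\label{thm:rate}
Let Assumptions \ref{as:model}--\ref{as:kernel} hold and let the weights be admissible. W.p.a.1, every solution $(\Lambda,F)$ of \eqref{eq:problem} satisfies, with $S=S(F)$,
\begin{align*}
\|\Lambda-\Lambda_0S\|_F+\|F-F_0S\|_F&\lesssim1,\\
\|\Lambda-\Lambda_0S\|_\infty+\|F-F_0S\|_\infty+\|\Lambda F'-L_0\|_\infty&\lesssim\zeta/h,
\end{align*}
and the gradient $G=\nabla Q(\Lambda F')$ satisfies $GF=0$ and $G'\Lambda=0$.
\end{thm}

\begin{remark}
The last assertion needs an argument, because changing one row and renormalizing could push other rows out of $\mathcal B$. The comparison that gives the uniform rate also settles this point.
\end{remark}

\section{The Inverse Density Weighted Estimator}

\subsection{Inverse Density Estimation}

The ideal weight for $j=(m,i)$ is $w^0_{jt}=1/p_{it}(L_{0,jt})$, which is the derivative of $q_{it}$ at $\tau_m$. For $(i,t)\in\mathcal N_a\times\mathcal T_b$, CF estimate it as follows. Compute the baseline factors $\hat F$ from the units outside $\mathcal N_a$. Let $\hat\lambda_i(\tau)$ minimize $\sum_{s\notin\mathcal T_b}\ell_\tau(\lambda'\hat f_s;Y_{is})$ over $\mathcal B^r$. With $\hat q_{it}(\tau)=\hat\lambda_i(\tau)'\hat f_t$ and a step $h_d\to0$, set
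\[
\hat w_{jt}=\frac{-\hat q_{it}(\tau_m+2h_d)+8\hat q_{it}(\tau_m+h_d)-8\hat q_{it}(\tau_m-h_d)+\hat q_{it}(\tau_m-2h_d)}{12h_d}.
\]
This uses no observation in $\mathcal N_a\times\mathcal T_b$.

\begin{assum}\label{as:halves}
For $a,b\in\{1,2\}$, the eigenvalues of $T^{-1}\sum_{t\in\mathcal T_b}f_{0,t}f_{0,t}'$ and of $\Phi_a=n^{-1}\sum_m\sum_{i\in\mathcal N_a}\lambda_{0,i}(\tau_m)\lambda_{0,i}(\tau_m)'$ are bounded away from zero, and those of $\Phi_a$ are distinct.
\end{assum}

This is Assumption 8 of CF. In the normalization of a half panel, the true parameters are $(\Lambda_0R,F_0R)$, where $R$ is any orthogonal matrix that makes $R'\Phi_aR$ diagonal and decreasing. Assumption \ref{as:interior} is understood to cover these parameters too. CF rely on this when they apply their Theorem 3.1 to half panels in their Appendix C. Without it, the target of the first stage could lie outside the parameter space.

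\begin{thm}\label{thm:weights}
Under Assumptions \ref{as:model}--\ref{as:halves}, $\|\hat w-w^0\|_\infty\lesssim\zeta/(hh_d)+h_d^4$.
\end{thm}

\subsection{Asymptotic Theory}

The inverse density weighted estimator $(\tilde\Lambda,\tilde F)$ solves \eqref{eq:problem} with weights $\hat w$. Let $H=F_0'\tilde F/T$ and $\Gamma_{mm'}=\min(\tau_m,\tau_{m'})-\tau_m\tau_{m'}$, and define
\begin{align*}
\Sigma_{F,t}&=\frac1{M^2N}\sum_{i,m,m'}\Gamma_{mm'}\,w^0_{(m,i)t}\,w^0_{(m',i)t}\,\lambda_{0,i}(\tau_m)\lambda_{0,i}(\tau_{m'})',\\
\Sigma_{\Lambda,j}&=\frac{\tau_j(1-\tau_j)}T\sum_t(w^0_{jt})^2f_{0,t}f_{0,t}',\\
v_{jt}^2&=\frac1N\lambda_{0,j}'\Phi^{-1}\Sigma_{F,t}\Phi^{-1}\lambda_{0,j}+\frac1Tf_{0,t}'\Sigma_{\Lambda,j}f_{0,t}.
\end{align*}

\begin{thm}[Chen and Feng]\label{thm:main}
Let Assumptions \ref{as:model}--\ref{as:halves} hold, and let $\zeta/h^5<h_d<h$.
\begin{itemize}
\item[(i)] $T^{-1}\|\tilde F-F_0H\|_F^2=O_p(1/N)$ and $N^{-1}\|\tilde\Lambda-\Lambda_0(H')^{-1}\|_F^2=O_p(1/T)$.
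\item[(ii)] For fixed $j=(m,i)$ and $t$,
\begin{align*}
\Sigma_{F,t}^{-1/2}\Phi(H')^{-1}\sqrt N\,(\tilde f_t-H'f_{0,t})&\overset d\to\mathcal N(0,I_r),\\
\Sigma_{\Lambda,j}^{-1/2}(H')^{-1}\sqrt T\,(\tilde\lambda_j-H^{-1}\lambda_{0,j})&\overset d\to\mathcal N(0,I_r),\\
(\tilde\lambda_j'\tilde f_t-\lambda_{0,j}'f_{0,t})/v_{jt}&\overset d\to\mathcal N(0,1).
\end{align*}
\item[(iii)] $H=S(\tilde F)+O_p(\zeta)$. If $r=1$, then $H=S(\tilde F)+O_p(\zeta^2)$.
\end{itemize}
\end{thm}

\begin{remark}
The proof gives a linear expansion with remainder $O(h^2\zeta)$ uniformly in $j$ and $t$; see \eqref{eq:expansion}. It uses only two properties of $\hat w$: its error is $O(h^4)$, and on each block it is computed from the other blocks.
\end{remark}

\section{Conclusion}

Inverse density weighting makes the expected score equal, to first order, to the estimation error. The first order conditions can therefore be solved as for principal components. Once this is done in Frobenius norm, the dependence between the estimated factors and any one unit is confined to a few explicit summands. Removing them gives the limit theory.

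\appendix

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

Assumption \ref{as:kernel} gives $h^\gamma\lesssim1/T$ and $\zeta\log T=o(h^6)$. We use these facts, and $\zeta\asymp T^{-1/2}$, without comment. Let $K(z)=\int_{-\infty}^zk$ and
\[
\xi_{jt}(u)=K\big((u-Y_{jt})/h\big)-P_{jt}(u).
\]
Both $K$ and $k$ are bounded, and $\mathbb EK((u-Y_{jt})/h)=\int P_{jt}(u-hz)k(z)\,dz=P_{jt}(u)+O(h^\gamma)$ by Taylor's formula. Hence
\begin{equation}\label{eq:xi}
|\xi_{jt}(u)|\le C,\qquad|\xi_{jt}(u)-\xi_{jt}(v)|\le C|u-v|/h,\qquad|\mathbb E\xi_{jt}(u)|\le C/T .
\end{equation}
Since $\partial_u\ell_\tau(u;y)=K((u-y)/h)-\tau$, the gradient is
\begin{equation}\label{eq:gradient}
\nabla Q(L)_{jt}=w_{jt}\big(P_{jt}(L_{jt})-\tau_j\big)+X(L)_{jt},\qquad X(L)_{jt}=w_{jt}\xi_{jt}(L_{jt}).
\end{equation}
The lower bound on the densities gives, for bounded $u$,
\begin{equation}\label{eq:monotone}
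w_{jt}\big(P_{jt}(L_{0,jt}+u)-\tau_j\big)u\ge cu^2 .
\end{equation}
For a single row, put
\[
Q_j(\lambda,F)=\sum_tw_{jt}\ell_{\tau_j}(\lambda'f_t;Y_{jt}),\qquad
x_j(\lambda,F)=\frac1T\sum_tw_{jt}\xi_{jt}(\lambda'f_t)f_t .
\]
For bounded arguments, \eqref{eq:xi} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:lipschitz}
|x_j(\lambda,F)-x_j(\lambda,\bar F)|\le C(\zeta/h)\|F-\bar F\|_F .
\end{equation}

The following three lemmas are proved in Appendix \ref{app:lemmas}.

\begin{lem}\label{lem:net}
Let $V(\theta)$, $\theta\in\Theta\subset[-C,C]^D$, be a random matrix with $O(T)$ rows and columns. Suppose its entries are $CT$-Lipschitz in $\theta$ for the maximum norm. Suppose that for each $\theta$ they are independent, are bounded by $\sigma$, and have means $O(1/T)$, where $\sigma\ge\zeta$. Then with probability $1-O(T^{-2})$:
\begin{itemize}
\item[(i)] $\sup_\theta\|V(\theta)\|\le C\sigma\sqrt{T+D\log T}$;
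\item[(ii)] if $V$ has one row and $D\le r$, then $\sup_\theta|\sum_tV_t(\theta)|\le C\sigma\sqrt{T\log T}$.
\end{itemize}
\end{lem}

To apply this lemma \emph{blockwise} means to cut an array into at most $4M$ pieces, each with one quantile level and one block, and to add the bounds. For each piece we condition on the data outside its block. This fixes the weights and leaves the entries independent. The conditions on the means and the Lipschitz constants always follow from \eqref{eq:xi}.

\begin{lem}\label{lem:normal}
(i) If $(\Lambda,F)$ is normalized, $\Lambda F'$ is bounded and $S(F)=I_r$, then
\[
\|\Lambda-\Lambda_0\|_F+\|F-F_0\|_F\le C\zeta\|\Lambda F'-L_0\|_F .
\]
(ii) For some constant $c_0>0$, every $L$ of rank at most $r$ with $\|L-L_0\|_\infty\le c_0$ has a factorization that is feasible in \eqref{eq:problem}.
\end{lem}

\begin{lem}\label{lem:row}
For some constant $C_1$, w.p.a.1, for all $j$ and all bounded $\lambda$ and $F$,
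\[
Q_j(\lambda,F)\le Q_j(\lambda_{0,j},F)\quad\Longrightarrow\quad|\lambda-\lambda_{0,j}|\le C_1(1+\|F-F_0\|_F)\,\zeta/h .
\]
The same holds for each column $t$, with factors and loadings interchanged. In the row statement, the grid may be replaced by any $O(1)$ nonrandom levels at which the loadings are bounded. Under Assumption \ref{as:halves}, the sum defining $Q_j$ may also be restricted to $\mathcal T_1$ or $\mathcal T_2$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $\mathcal L$ be the set of matrices $(1-s)L_0+s\Lambda F'$ with $s\in[0,1]$ and $\Lambda,F$ bounded. It has $O(T)$ parameters. Three blockwise applications of Lemma \ref{lem:net}(i) give
\begin{equation}\label{eq:operator}
\begin{gathered}
\sup_{L\in\mathcal L}\|X(L)\|\lesssim\sqrt{T\log T},\qquad\|X(L_0)\|\lesssim\sqrt T,\\
\sup_{L\in\mathcal L,\ \|L-L_0\|_\infty\le h^5}\|X(L)-X(L_0)\|\lesssim h^4\sqrt{T\log T}\lesssim h^3\sqrt T .
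\end{gathered}
\end{equation}
The second uses $D=0$, and the third uses $\sigma=Ch^4$.

Take a solution $(\Lambda,F)$ and change column signs so that $S(F)=I_r$. The pair stays bounded and normalized, and its product is unchanged. Put $\Delta=\Lambda F'-L_0$ and $\epsilon=\|\Lambda-\Lambda_0\|_F+\|F-F_0\|_F$. As $\Delta$ has rank at most $2r$, \eqref{eq:gradient} and \eqref{eq:monotone} give
\begin{align*}
0\ge Q(L_0+\Delta)-Q(L_0)&=\int_0^1\langle\nabla Q(L_0+s\Delta),\Delta\rangle\,ds\\
&\ge c\|\Delta\|_F^2-\sqrt{2r}\,\|\Delta\|_F\sup_{s\in[0,1]}\|X(L_0+s\Delta)\| .
\end{align*}
By Lemma \ref{lem:normal}(i),
\begin{equation}\label{eq:basic}
\epsilon\lesssim\zeta\sup_{s\in[0,1]}\|X(L_0+s\Delta)\| .
\end{equation}
In particular, $\epsilon\lesssim\sqrt{\log T}$ by \eqref{eq:operator}.

Let $\kappa=C_1(1+\epsilon)\zeta/h$, which is $o(h^5)$. Reset to $\lambda_{0,j}$ every $\lambda_j$ with $|\lambda_j-\lambda_{0,j}|>\kappa$. By Lemma \ref{lem:row}, each reset strictly lowers $Q$. The Frobenius error of the loadings is still at most $\epsilon$. So we may next reset every $f_t$ with $|f_t-f_{0,t}|>\kappa$, and each reset again strictly lowers $Q$. The product of the final pair is entrywise within $O(\kappa)$ of $L_0$, so it has a feasible factorization by Lemma \ref{lem:normal}(ii). By optimality, nothing was reset. Thus all rows of $\Lambda-\Lambda_0$ and $F-F_0$ have norm at most $\kappa$, and $\|\Delta\|_\infty\lesssim\kappa$.

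Now $\|\Delta\|_\infty\le h^5$, so the last two bounds in \eqref{eq:operator} turn \eqref{eq:basic} into $\epsilon\lesssim1$. Hence $\kappa\lesssim\zeta/h$, and both rates follow. Finally, by Lemma \ref{lem:normal}(ii), the product of any pair near $(\Lambda,F)$ has a feasible factorization. So $(\Lambda,F)$ is an unconstrained local minimizer of $Q(\Lambda F')$, which gives $GF=0$ and $G'\Lambda=0$.
\end{proof}

\section{Proof of Theorem \ref{thm:weights}}\label{app:weights}

The $q_{it}$ are bounded on $\mathcal U$, and the $p_{it}$ are bounded below on compact sets. So the $q_{it}$ are uniformly bounded on a fixed neighborhood of $\mathcal U$. Differentiating $dq_{it}/d\tau=1/p_{it}(q_{it})$ shows that their first five derivatives are uniformly bounded there. The same then holds for $\lambda_{0,i}(\tau)=T^{-1}\sum_tq_{it}(\tau)f_{0,t}$.

Fix a block. Theorem \ref{thm:rate}, applied with unit weights to the half panel, gives
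\[
\|\hat FR'-F_0\|_F\lesssim1,\qquad\|\hat FR'-F_0\|_\infty\lesssim\zeta/h
\]
for one of the matrices $R$ described after Assumption \ref{as:halves}. Let $\tau$ be one of the $4M$ levels $\tau_m\pm h_d$, $\tau_m\pm2h_d$. For large $T$, the vector $R'\lambda_{0,i}(\tau)$ lies in $\mathcal B^r$ and so competes with $\hat\lambda_i(\tau)$. Lemma \ref{lem:row}, with $\lambda=R\hat\lambda_i(\tau)$ and $F=\hat FR'$, gives $|R\hat\lambda_i(\tau)-\lambda_{0,i}(\tau)|\lesssim\zeta/h$. Hence $|\hat q_{it}(\tau)-q_{it}(\tau)|\lesssim\zeta/h$. Replacing $\hat q_{it}$ by $q_{it}$ therefore changes $\hat w_{jt}$ by $O(\zeta/(hh_d))$. By Taylor's formula, the result is $w^0_{jt}+O(h_d^4)$. \qed

\section{Proof of Theorem \ref{thm:main}}

Theorem \ref{thm:weights} and the condition on $h_d$ give $\|\hat w-w^0\|_\infty\le Ch^4$ w.p.a.1. Clip $\hat w_{jt}$ to the interval $[w^0_{jt}-Ch^4,w^0_{jt}+Ch^4]$ and call the result $w_{jt}$. Since $c\le w^0_{jt}\le C$, these weights are admissible. They equal $\hat w$ w.p.a.1, so Theorem \ref{thm:rate} applies to $(\tilde\Lambda,\tilde F)$.

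\medskip\noindent\emph{Step 1: Rotation.}
With $S=S(\tilde F)$, we have $H-S=F_0'(\tilde F-F_0S)/T=O(\zeta)$. Put
\[
F=\tilde FH^{-1},\quad\Lambda=\tilde\Lambda H',\quad A=\Lambda-\Lambda_0,\quad B=F-F_0,\quad\tilde L=\Lambda F',\quad\Delta=\tilde L-L_0 .
\]
Write $A_j'$ and $B_t'$ for the rows of $A$ and $B$. The rotation preserves the product, the first order conditions and the rates, and it makes $B$ orthogonal to $F_0$:
\begin{equation}\label{eq:rotation}
F_0'B=0,\qquad\|A\|_F+\|B\|_F\lesssim1,\qquad\|A\|_\infty+\|B\|_\infty+\|\Delta\|_\infty\lesssim\zeta/h=o(h^5).
\end{equation}
Part (i) follows, since $\tilde F-F_0H=BH$ and $\tilde\Lambda-\Lambda_0(H')^{-1}=A(H')^{-1}$. Also,
\begin{equation}\label{eq:H}
(HH')^{-1}=F'F/T=I_r+B'B/T=I_r+O(\zeta^2).
\end{equation}
For $r=1$ this says $|H|=1+O(\zeta^2)$, which completes part (iii).

For part (ii), define
\[
E_{jt}=-w^0_{jt}\,\xi_{jt}(L_{0,jt}),\qquad A^\circ=EF_0/T,\qquad B^\circ=E'\Lambda_0\Phi^{-1}/n .
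\]
Steps 2--4 show that
\begin{equation}\label{eq:expansion}
\|A-A^\circ\|_\infty+\|B-B^\circ\|_\infty\lesssim h^2\zeta .
\end{equation}

\medskip\noindent\emph{Step 2: The pseudo-data.}
Let $Z=\Delta-\nabla Q(\tilde L)$. By the choice of weights,
\[
w_{jt}\big(P_{jt}(\tilde L_{jt})-\tau_j\big)=\Delta_{jt}+O(h^4|\Delta_{jt}|+\Delta_{jt}^2)=\Delta_{jt}+O(h^3\zeta).
\]
So \eqref{eq:gradient} gives
\begin{equation}\label{eq:Zentry}
\|Z+X(\tilde L)\|_\infty\lesssim h^3\zeta .
\end{equation}
The matrix $X(L_0)+E$ has entries $(w_{jt}-w^0_{jt})\xi_{jt}(L_{0,jt})$. Its operator norm is $O(h^4\sqrt T)$ by Lemma \ref{lem:net}(i), applied blockwise with $D=0$. Together with \eqref{eq:operator}, \eqref{eq:Zentry} and $\|\cdot\|\le\sqrt{nT}\|\cdot\|_\infty$, this gives
\begin{equation}\label{eq:Zoperator}
\|Z-E\|\lesssim h^3\sqrt T,\qquad\|E\|\lesssim\sqrt T .
\end{equation}

\medskip\noindent\emph{Step 3: Expansion in Frobenius norm.}
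The first order conditions read $ZF=\Delta F$ and $Z'\Lambda=\Delta'\Lambda$. Since $\Delta=AF_0'+\Lambda B'$ and $F_0'B=0$, they are the exact identities
\begin{equation}\label{eq:pca}
ZF=TA+\Lambda B'B,\qquad Z'\Lambda=B\Lambda'\Lambda+F_0A'\Lambda .
\end{equation}
Write $ZF-EF_0=(Z-E)F+EB$ and $Z'\Lambda-E'\Lambda_0=(Z-E)'\Lambda+E'A$. By \eqref{eq:rotation} and \eqref{eq:Zoperator},
\begin{equation}\label{eq:replace}
\|ZF/T-A^\circ\|_F+\|Z'\Lambda/n-B^\circ\Phi\|_F\lesssim h^3 .
\end{equation}
The entries of $\Lambda B'B$ are $O(1)$. So the first identity in \eqref{eq:pca}, followed by \eqref{eq:replace}, gives
\begin{equation}\label{eq:A}
\|A-ZF/T\|_\infty\lesssim\zeta^2,\qquad\|A-A^\circ\|_F\lesssim h^3 .
\end{equation}
Next,
\[
A'\Lambda=A'A+(A-A^\circ)'\Lambda_0+F_0'E'\Lambda_0/T=O(h^3\sqrt T).
\]
For the last term, each entry of $F_0'E'\Lambda_0$ is a sum over $(i,t)$ of independent bounded variables with means $O(1/T)$. Its second moment is thus $O(T^2)$, so the term is $O_p(1)$, while $h^3\sqrt T\to\infty$. Also $\Lambda'\Lambda/n=\Phi+O(\zeta)$ and $\|B\|_\infty\le h^5$. So the second identity in \eqref{eq:pca}, followed by \eqref{eq:replace}, gives
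\begin{equation}\label{eq:B}
\|B\Phi-Z'\Lambda/n\|_\infty\lesssim h^3\zeta,\qquad\|B-B^\circ\|_F\lesssim h^3 .
\end{equation}

\medskip\noindent\emph{Step 4: Expansion row by row.}
Let $j=(m,i)$. In the formula for $B^\circ$, set to zero the $M$ rows of $E$ that belong to unit $i$. This changes each entry of $B^\circ$ by $O(1/T)$. Then clip the entries to $[-h^5,h^5]$, which by \eqref{eq:rotation} moves them no farther from those of $B$. Add $F_0$ and call the result $F^{(i)}$. It does not depend on the data of unit $i$, and $\|F-F^{(i)}\|_F\lesssim h^3$ by \eqref{eq:B}. By \eqref{eq:A}, \eqref{eq:Zentry} and \eqref{eq:lipschitz},
\[
A_j=-x_j(\lambda_j,F)+O(h^3\zeta)=-x_j(\lambda_j,F^{(i)})+O(h^2\zeta).
\]
For $|\lambda-\lambda_{0,j}|\le h^5$, consider
\[
x_j(\lambda,F^{(i)})+A_j^\circ=\frac1T\sum_t\Big[w_{jt}\,\xi_{jt}(\lambda'f^{(i)}_t)f^{(i)}_t-w^0_{jt}\,\xi_{jt}(\lambda_{0,j}'f_{0,t})f_{0,t}\Big].
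\]
By \eqref{eq:xi}, each bracket has norm at most $Ch^4$. For the sum over $t\in\mathcal T_b$, condition on all data except $\{Y_{it}:t\in\mathcal T_b\}$. This fixes $F^{(i)}$ and the weights in that sum, so the brackets are independent with means $O(1/T)$. Apply Lemma \ref{lem:net}(ii) to each coordinate, for $b=1,2$, and take a union bound over $j$. The display is then $O(h^4\zeta\sqrt{\log T})$ uniformly in $j$ and $\lambda$. Taking $\lambda=\lambda_j$ proves \eqref{eq:expansion} for $A$.

For $B$, \eqref{eq:B} and \eqref{eq:Zentry} give
\[
\Phi B_t=-\frac1n\sum_jw_{jt}\,\xi_{jt}(\lambda_j'f_t)\lambda_j+O(h^3\zeta).
\]
Build $\Lambda^{(t)}$ from $A^\circ$ in the same way, by deleting column $t$ of $E$, clipping, and adding $\Lambda_0$. By \eqref{eq:A}, $\|\Lambda-\Lambda^{(t)}\|_F\lesssim h^3$, so replacing $\Lambda$ by $\Lambda^{(t)}$ in the sum costs $O(h^2\zeta)$. After subtracting $\Phi B_t^\circ$, we again have an average of terms bounded by $Ch^4$, for any $f$ with $|f-f_{0,t}|\le h^5$ in place of $f_t$. Treat each $m$ and $\mathcal N_a$ separately, conditioning on all data except $\{Y_{it}:i\in\mathcal N_a\}$. Lemma \ref{lem:net}(ii) and a union bound over $t$ complete \eqref{eq:expansion}.

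\medskip\noindent\emph{Step 5: Normal limits.}
We have $E_{jt}=w^0_{jt}[\tau_j-K((L_{0,jt}-Y_{jt})/h)]$. Let $\bar E_{jt}=w^0_{jt}[\tau_j-1\{Y_{jt}\le L_{0,jt}\}]$, which has mean zero. The difference has mean $O(1/T)$, and its second moment is at most
\[
Ch\int|K(z)-1\{z\ge0\}|\,dz\le Ch\int|zk(z)|\,dz=O(h).
\]
Hence, for fixed $j$ and $t$, \eqref{eq:expansion} and Chebyshev's inequality give
\begin{equation}\label{eq:linear}
\sqrt TA_j=\frac1{\sqrt T}\sum_s\bar E_{js}f_{0,s}+o_p(1),\qquad
\sqrt N\Phi B_t=\frac1{M\sqrt N}\sum_{j'}\bar E_{j't}\lambda_{0,j'}+o_p(1).
\end{equation}
The leading terms are sums of centered variables of size $O(\zeta)$, independent across periods and across units respectively. Their covariance matrices are exactly $\Sigma_{\Lambda,j}$ and $\Sigma_{F,t}$. The fixed matrix $\Gamma$ is positive definite, because it is the covariance matrix of the indicators $1\{U_{it}\le\tau_m\}$ and no nontrivial combination of these is constant. So $\Sigma_{F,t}\succeq c\Phi$, and clearly $\Sigma_{\Lambda,j}\succeq cI_r$. Lindeberg's theorem therefore applies. The first two limits in (ii) follow from \eqref{eq:H} and the identities
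\[
(H')^{-1}(\tilde f_t-H'f_{0,t})=B_t,\qquad(H')^{-1}(\tilde\lambda_j-H^{-1}\lambda_{0,j})=(HH')^{-1}A_j .
\]

For the third limit, $\Delta_{jt}=f_{0,t}'A_j+\lambda_{0,j}'B_t+O_p(\zeta^2)$. By \eqref{eq:linear}, this equals a sum of independent centered variables of size $O(1/T)$, plus $o_p(\zeta)$. The two sums in \eqref{eq:linear} share only the observation $Y_{it}$, so the variance is $v_{jt}^2+O(T^{-2})$. Finally, $c\le w^0_{jt}=(d\lambda_{0,i}/d\tau)(\tau_m)'f_{0,t}\le C|f_{0,t}|$ by Appendix \ref{app:weights}. Hence $v_{jt}^2\ge c/T$, and Lindeberg's theorem applies again. \qed

\section{Proofs of Lemmas in Appendix \ref{app:rate}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:net}]
The set $\Theta$ contains a $T^{-2}$-net with at most $(CT^2)^D$ points. Moving to the net and centering change each entry by $O(1/T)$. They therefore change both left-hand sides by $O(1)$, and $1\le\sigma\sqrt T$. For a net point and unit vectors $u,v$, Hoeffding's inequality gives
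\[
\Pr\big(|u'(V-\mathbb EV)v|>\sigma x\big)\le2e^{-x^2/2}.
\]
For (ii), take $v$ proportional to the vector of ones and $x=C\sqrt{\log T}$, and use a union bound. For (i), the operator norm is at most twice the maximum of the bilinear form over $1/4$-nets of the two unit spheres, and such nets exist with $e^{O(T)}$ points (Vershynin, 2018, Sections 4.2 and 4.4). Take $x=C\sqrt{T+D\log T}$ and use a union bound over all three nets.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:normal}]
We use the Davis--Kahan theorem in the form of Yu, Wang and Samworth (2015, Corollary 1). Let $v,v_0$ be unit eigenvectors for the $l$-th largest eigenvalues of symmetric matrices $W,W_0$, with $v'v_0\ge0$. If that eigenvalue of $W_0$ is at distance $g>0$ from all its other eigenvalues, then $|v-v_0|\le2^{3/2}\|W-W_0\|/g$.

(i) Let $L=\Lambda F'$ and $\Delta=L-L_0$. The columns of $F/\sqrt T$ and $F_0/\sqrt T$ are the leading eigenvectors of $W=L'L/(nT)$ and $W_0=L_0'L_0/(nT)$. As $\|L\|+\|L_0\|\lesssim T$, we have $\|W-W_0\|\lesssim\|\Delta\|_F/T$. Hence $\|F-F_0\|_F\lesssim\zeta\|\Delta\|_F$. The bound for $\Lambda$ follows from
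\[
\Lambda-\Lambda_0=\Delta F/T+L_0(F-F_0)/T .
\]

(ii) Take a normalized factorization of $L$ with $S(F)=I_r$. Reading the last identity row by row gives
\[
\|\Lambda-\Lambda_0\|_\infty\lesssim\|\Delta\|_\infty+\zeta\|F-F_0\|_F\lesssim\|\Delta\|_\infty .
\]
For small $c_0$, the formula $f_t=(\Lambda'\Lambda/n)^{-1}n^{-1}\sum_jL_{jt}\lambda_j$ and its counterpart for $f_{0,t}$ then give $\|F-F_0\|_\infty\lesssim\|\Delta\|_\infty$. By Assumption \ref{as:interior}, all entries of $\Lambda$ and $F$ lie in $\mathcal B$ if $c_0$ is small enough.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:row}]
The gradient of $Q_j/T$ in $\lambda$ is
\[
g_j(\lambda,F)=\frac1T\sum_tw_{jt}\big(P_{jt}(\lambda'f_t)-\tau_j\big)f_t+x_j(\lambda,F).
\]
Like $x_j$, it satisfies \eqref{eq:lipschitz}. Lemma \ref{lem:net}(ii), applied blockwise, and a union bound give $|x_j(\lambda,F_0)|\lesssim\zeta\sqrt{\log T}\lesssim\zeta/h$ for all $j$ and bounded $\lambda$. Put $\delta=\lambda-\lambda_{0,j}$. Replacing $F$ by $F_0$ in $g_j$ and using \eqref{eq:monotone},
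\begin{align*}
\frac{Q_j(\lambda,F)-Q_j(\lambda_{0,j},F)}T&=\int_0^1\delta'g_j(\lambda_{0,j}+s\delta,F)\,ds\\
&\ge\frac cT\sum_t(\delta'f_{0,t})^2-C|\delta|(1+\|F-F_0\|_F)\frac\zeta h .
\end{align*}
The first term is at least $c|\delta|^2$, which proves the claim. The grid entered only through the boundedness of the loadings and the number of rows. For a half of the periods, the lower bound on the first term is Assumption \ref{as:halves}. For a column, the same computation has first term $c\,\delta'\Phi\delta$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abbe, E., J. Fan, K. Wang, and Y. Zhong (2020). Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Annals of Statistics} 48, 1452--1474.

Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} 71, 135--171.

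Bai, J. and S. Ng (2023). Approximate factor models with weaker loadings. \emph{Journal of Econometrics} 235, 1893--1916.

Chen, L., J. J. Dolado, and J. Gonzalo (2021). Quantile factor models. \emph{Econometrica} 89, 875--910.

Chen, S. and J. Feng (2026). Universal factor models. arXiv:2501.15761, version of February 2026.

Chen, Y. and X. Li (2024). A generalized latent factor model approach to mixed-data matrix completion with entrywise consistency. arXiv:2211.09272.

Cui, C. and G. Xu (2026). Convexity in disguise: A theoretical framework for nonconvex low-rank matrix estimation. arXiv:2605.05446.

Fernandes, M., E. Guerre, and E. Horta (2021). Smoothing quantile regressions. \emph{Journal of Business \& Economic Statistics} 39, 338--357.

Franguridi, G. and H. R. Moon (2022). A uniform bound on the operator norm of sub-Gaussian random matrices and its applications. \emph{Econometric Theory} 38. arXiv:1905.01096.

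Huang, C. and Y. Gu (2026). From good starts to optimal inference: Generalized latent factor models with missing data. arXiv:2609.11740.

Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Proceedings of the Fifth Berkeley Symposium} 1, 221--233.

Liu, X. (2026). Approximate quantile factor models. arXiv:2610.33461.

Negahban, S. and M. J. Wainwright (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. \emph{Annals of Statistics} 39, 1069--1097.

Stewart, G. W. and J. Sun (1990). \emph{Matrix Perturbation Theory}. Academic Press.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wang, F. (2022). Maximum likelihood estimation and inference for high dimensional generalized factor models with application to factor-augmented regressions. \emph{Journal of Econometrics} 229, 180--200.

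Yu, Y., T. Wang, and R. J. Samworth (2015). A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika} 102, 315--323.

\endgroup
\end{document}
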